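\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\def\R{\mathbf{R}}
\def\N{\mathbf{N}}
\def\Z{\mathbf{Z}}
\def\E{\mathbf{E}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{Aassumption}{Assumption}
\renewcommand{\theAassumption}{(A\arabic{Aassumption})}

\begin{document}

\title{Some order barriers for Hamilton-Jacobi-Bellman equations with analytic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non monotone schemes for Hamilton-Jacobi-Bellman equations are built in the hope of a high order of convergence. We bound the order that any deterministic algorithm can reach on degenerate stationary equations with analytic coefficients.
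Consider first order equations in $\R^N$, $N\ge3$, with two controls, a discount $\lambda$ and drifts of Lipschitz constant $L<\lambda$, and set $p=\min(2,\lambda/L)$. Under the Strong Exponential Time Hypothesis, one value of the solution cannot be computed within $\eps$ with worst case work $O(\eps^{-\gamma})$ if $\gamma<(N-2)/p$. We give a scheme for these equations with exponent $N/p+o(N)$. Under this hypothesis the best possible order therefore tends to $p$ as $N\to\infty$.
Without any hypothesis, we construct in a large fixed dimension one second order Bellman equation, with constant drifts and diffusions and trigonometric polynomial costs, whose solution is EXPTIME-complete to evaluate. We also construct one non convex first order equation of the same type on which every deterministic algorithm has a finite order.
\end{abstract}

\noindent{\bf Keywords:} Hamilton-Jacobi-Bellman equations, stochastic control, high order schemes, complexity.
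\vspace{2mm}

\noindent{\bf MSC2020:} 49L25, 65N15, 65Y20, 68Q17.

\section*{Introduction}

The value function of a discounted stochastic control problem with infinite horizon solves the HJB equation
\begin{equation}\label{hjb}
\lambda u+\sup_{\alpha\in\mathcal A}\left\{-tr[a^\alpha(x)D^2u]-b^\alpha(x)\cdot Du-f^\alpha(x)\right\}=0\quad\mbox{in }\R^N,
\end{equation}
where $\lambda>0$ and $a^\alpha=\frac12\sigma^\alpha\sigma^{\alpha t}$ may be degenerate. In this paper the set of controls $\mathcal A$ is finite. A scheme of order $q$ that spends a bounded work on each node of a grid of step $h$ reaches the accuracy $\eps=h^q$ with a work $\eps^{-N/q}$. We ask how large $q$ can be when the coefficients are analytic and no restriction is put on the method.

Monotone schemes converge to the viscosity solution \cite{BS91} with algebraic rates \cite{Kry00,BJ02,BJ05}, but their order of consistency is at most two \cite{Obe06}. This has led to filtered schemes \cite{FO13,BPR18}, to the nearly monotone schemes with truncated high order interpolation of Warin \cite{War16,War19}, and to convergence criteria weaker than monotonicity \cite{BC26}. Warin observes in \cite{War19} that his schemes are much more accurate in tests than monotone ones, while the rates he can prove are no better. High orders have been proved when the \emph{solution} is regular, for example under a Cordes condition in \cite{SS14}. In general the solution has kinks. This alone does not exclude a high order, because a method may adapt its mesh, track the singularities, or compute a single value without any mesh.

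The known lower bounds do not decide the question. Those of Chow and Tsitsiklis \cite{CT89} for Lipschitz data count evaluations of the data, and an analytic function is determined within $\eps$ on a compact set by a number of values polynomial in $\log(1/\eps)$. The bound $\eps^{-N/2}$ of Gaubert, McEneaney and Qu \cite{GMQ11} concerns one type of representation, the max-plus expansions. Papadimitriou and Tsitsiklis \cite{PT86} had the idea of transferring computational hardness from discrete to continuous control problems. Hardness is also known for differential equations with non analytic data \cite{Kaw10,KSZ17}, but analytic ordinary differential equations can be solved in a time polynomial in the number of digits \cite{BGP11}.

We show that analyticity does not have this effect on HJB equations. Our first result concerns equations with two controls and no diffusion. Under the Strong Exponential Time Hypothesis (SETH), the best order tends to $\min(2,\lambda/L)$ when the dimension grows, $L$ being the Lipschitz constant of the drift. So under the assumptions of \cite{War19}, which allow $\lambda/L$ to be close to one, the barrier in large dimension is order one, and no discount brings it above two. Giving up monotonicity does not remove it. The main point of the proof is to force a continuous control to make discrete choices, with analytic coefficients and without loss in the exponent.

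Our two other results need no hypothesis. We give a single equation \eqref{hjb} with constant $a^\alpha$, $b^\alpha$ and trigonometric polynomials $f^\alpha$ on which no algorithm converges exponentially fast. We then give a single non convex equation on which no algorithm has an arbitrarily high order. It is known that piecewise constant vector fields can simulate Turing machines \cite{AMP95}. Here there is no discontinuity: analytic costs make the controller follow exponentially many steps of a machine in a bounded time. To our knowledge these are the first bounds of this kind for Hamilton-Jacobi equations with analytic coefficients in fixed dimension.

Section 1 states the results. Section 2 gives the scheme which matches the first barrier, and Section 3 constructs the hard equations. The positive constants $c$ and $C$ may change from one formula to the next.

\section{Main results}

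We write $|\cdot|$ for the Euclidean norm, $|g|_0$ for the supremum norm of a function, $[g]_1$ for its Lipschitz constant, and $|g|_1=|g|_0+[g]_1$. All our HJB equations satisfy the two standing assumptions of \cite{War19}.

\begin{Aassumption}\label{A1}
$\sup_\alpha\left(|\sigma^\alpha|_1+|b^\alpha|_1+|f^\alpha|_1\right)<\infty$.
\end{Aassumption}
\begin{Aassumption}\label{A2}
$\lambda>\sup_\alpha\left(\frac12[\sigma^\alpha]_1^2+[b^\alpha]_1\right)$.
\end{Aassumption}

We recall a classical result, see \cite{FS06,BJ02}.

\begin{proposition}
Assume \ref{A1}, \ref{A2}. Equation \eqref{hjb} has a unique bounded continuous viscosity solution $u$. It is Lipschitz, and
\[
u(x)=\inf_\alpha\ \E\int_0^\infty e^{-\lambda t}f^{\alpha_t}(X_t)\,dt,\qquad dX_t=b^{\alpha_t}(X_t)\,dt+\sigma^{\alpha_t}(X_t)\,dW_t,\quad X_0=x,
\]
the infimum being taken over progressively measurable controls. If $\sigma=0$, deterministic controls suffice.
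\end{proposition}

For the first result we fix two rational numbers $0<L<\lambda$ and consider the following class of equations.

\begin{Aassumption}\label{A3}
$\mathcal A=\{-1,1\}$, $\sigma^\alpha=0$ and $[b^\alpha]_1\le L$. The function $f^\alpha$ and the components of $b^\alpha$ extend to holomorphic functions bounded by $2(1+L)$ on $\{z\in\mathbf C^N:\max_j|\mathrm{Im}\,z_j|<1\}$.
\end{Aassumption}

This assumption implies \ref{A1} and \ref{A2}. The class is invariant under translations, so we only compute $u(0)$. All algorithms are deterministic, and their work is the number of bit operations on a random access machine.

\begin{definition}
A {\bf scheme} is an algorithm which receives $\eps=2^{-n}$, asks for values of the coefficients at points of its choice, and returns $u(0)$ within $\eps$ for every equation in $\R^N$ satisfying \ref{A3}. Points and values are written with a number of digits polynomial in $n$. We denote by $\gamma_N$ the infimum of the $\gamma$ for which some scheme has work $O(\eps^{-\gamma})$, uniformly over these equations.
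\end{definition}

The ratio $N/\gamma_N$ is the best order in the sense of the introduction. We recall that SETH \cite{IP01} is the following statement: for each $\eta>0$ there is $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$.

\begin{theorem}\label{th1}
Let $p=\min(2,\lambda/L)$.
\begin{itemize}
\item[(i)] For every $\eta>0$ there is $C_\eta$, independent of $N$, such that $\gamma_N\le(1+\eta)N/p+C_\eta$.
\item[(ii)] Assume SETH. Then $\gamma_N\ge(N-2)/p$ for every $N\ge3$.
\end{itemize}
In particular, SETH implies $\lim_{N\to\infty}N/\gamma_N=p$.
\end{theorem}

\begin{remark}
Suppose that a method has error $O(h^q)$ and work $O(h^{-N-r})$ on this class, where $r$ accounts for iterations or wide stencils. For $N\ge3$, SETH gives
\[
q\le\min\left(2,\frac\lambda L\right)\frac{N+r}{N-2}.
\]
The same bound holds on any larger class, in particular with degenerate diffusions. The hard coefficients are short explicit formulas, and the proof of (ii) still applies if the algorithm is given these formulas.
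\end{remark}

In the next two theorems the equation is fixed. To {\bf evaluate} $u$ means to return $u(x)$ within $\eps$, given $\eps=2^{-n}$ and $x\in[0,1]^N\cap\eps\Z^N$.

\begin{theorem}\label{th2}
There exist $N$, a finite set $\mathcal A$, constant vectors $b^\alpha\in\Z^N$ and $\sigma^\alpha\in\{0,1\}^N$, and trigonometric polynomials $f^\alpha$ with rational coefficients, with the following property. For every rational $\lambda>0$, evaluating the solution of \eqref{hjb} is EXPTIME-complete: it can be done with work $2^{O(n)}$, and every problem of EXPTIME reduces to it in polynomial time. Moreover there is $c>0$ such that no algorithm evaluates $u$ with work
\[
O\left(\exp\left(c\sqrt{\log(1/\eps)}\right)\right).
\]
\end{theorem}

Thus an error $O(\exp(-W^a))$ for a work $W$ is impossible, for any $a>0$. Yet if the control is frozen, the solution is itself a trigonometric polynomial.

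\begin{theorem}\label{th3}
There exist $N$, a finite set $\mathcal A$, constants $b^\alpha\in\Z^N$ and $\chi^\alpha\in\{0,1\}$, and trigonometric polynomials $f^\alpha$ with rational coefficients, with the following property. For every $\lambda>0$ there is $c>0$ such that no algorithm evaluates with work $O(\eps^{-c})$ the bounded viscosity solution of
\begin{equation}\label{isaacs}
\lambda u+\max_{\alpha\in\mathcal A}\left\{-\chi^\alpha|\partial_1u|-b^\alpha\cdot Du-f^\alpha(x)\right\}=0\quad\mbox{in }\R^N.
\end{equation}
\end{theorem}

\begin{remark}
The three theorems are worst case asymptotic statements. We prove no lower bound for $N\le2$ or for uniformly elliptic equations, and we have not tried to make $N$ small in Theorems \ref{th2} and \ref{th3}. For Bellman equations, our lower bound is a power of $1/\eps$ only under SETH.
\end{remark}

\section{A numerical scheme}

In this section we assume \ref{A3} and prove Theorem \ref{th1} (i). Multiplicative constants may depend on $N$, but the exponents have to be tracked. The scheme propagates a cloud of points forward in time and prunes it, as the tree method of \cite{AFS19} does. It makes long time steps, and its pruning uses semiconcavity, in the spirit of max-plus methods \cite{AGL08,GMQ11}.

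\subsection{Regularity and time steps}

\begin{lemma}\label{reg}
Let $1<q<p$. There is $C_1=C_1(N,\lambda,L,q)$ such that $[u]_1\le C_1$ and such that for every $y$ there is $\xi$ with $|\xi|\le C_1$ and
\[
u(y')\le u(y)+\xi\cdot(y'-y)+C_1|y'-y|^q\quad\mbox{for all }y'.
\]
\end{lemma}
\begin{proof}
Cauchy's estimates bound the derivatives of the coefficients. For a fixed control, Gronwall's lemma gives $|D_xX_t|\le e^{Lt}$ and $|D_x^2X_t|\le Ce^{2Lt}$. The first order Taylor remainder of $x\mapsto f^{\alpha_t}(X_t)$ at distance $r$ is therefore at most
\[
C\min(e^{Lt}r,e^{2Lt}r^2)\le Ce^{qLt}r^q.
\]
Since $qL<\lambda$, the cost of each control has the stated properties, with $\xi$ its gradient at $y$. We take a minimizing sequence of controls for $y$, and a subsequence along which these gradients converge.
\end{proof}

The next lemma describes controls by their iterated integrals, as in \cite{GK01}. The size of the list does not depend on $N$.

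\begin{lemma}\label{list}
Let $k\ge2$ and $M\ge1$ be integers and $0<\tau\le1$. With work $O(M^{C(k)})$ one can compute a list of at most $(M^2+1)^{2^k}$ controls, constant on $M$ equal subintervals of $[0,\tau]$, with the following property. For each control, some control of the list gives, from every starting point, the same end point and the same discounted cost on $[0,\tau]$ up to $O(M^{-1}+\tau^k)$.
\end{lemma}
\begin{proof}
We rescale the controls to $[0,1]$. For a word $w\in\{-1,1\}^j$ let
\[
I_w[s,t]=\int_{s<t_1<\dots<t_j<t}\ \prod_{l=1}^j1_{\alpha(t_l)=w_l}\,dt_1\dots dt_j\in[0,1].
\]
We add the discount factor and the accumulated cost to the state. Applying $k$ times the fundamental theorem of calculus, the end point of this extended system is $\sum_{|w|<k}\tau^{|w|}I_w[0,1]V_w+O(\tau^k)$, where the $V_w$ are bounded and depend only on the starting point. So it is enough to match the $I_w[0,1]$, $|w|<k$, within $O(1/M)$.

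Let $A(t)=\int_0^t1_{\alpha=1}$. Rounding each $A(j/M)$ down to a multiple of $1/M$ defines a piecewise constant control whose primitive is within $2/M$ of $A$. By induction on $|w|$ and integration by parts, its iterated integrals are within $4|w|/M$ of those of $\alpha$.

We now build the piecewise constant controls one subinterval at a time. After step $j$ we keep only one control for each cube of side $M^{-2}$ in the space of the $(I_w[0,j/M])_{|w|<k}$, whose dimension is less than $2^k$. Because
\[
I_w[0,1]=\sum_{w=w'w''}I_{w'}[0,t]\,I_{w''}[t,1],
\]
replacing a discarded beginning by the one that was kept changes $I_w[0,1]$ by at most $kM^{-2}$. After $M$ steps the total change is at most $k/M$.
\end{proof}

\subsection{Pruning}

The number of points in the next lemma is that of Dudley and of Bronshtein and Ivanov \cite{Dud74,BI75}. Nearly linear algorithms for this problem are due to Arya, da Fonseca and Mount \cite{AFM17} and to Chan \cite{Cha18}. We give a short proof of the version we need, using Chan's idea of combining Chebyshev polynomials with the Chinese remainder theorem.

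\begin{lemma}\label{prune}
Let $(Y_i,Z_i)\in\R^N\times\R$, $1\le i\le n$, have norm at most a constant $R\ge1$, and let $D\ge2$ be an integer. One can compute $O(D^N)$ new points, each within $O(D^{-2})$ of a convex combination of the old ones, such that
\[
\min_{\rm new}\,(Z+\xi\cdot Y)\le\min_{\rm old}\,(Z+\xi\cdot Y)+O(D^{-2})\quad\mbox{for all }|\xi|\le R.
\]
The work is $O\left((n+D^N)D^{C_0}\log^C(nD)\right)$, where $C_0$ does not depend on $N$.
\end{lemma}
\begin{proof}
We round the coordinates to multiples of $D^{-2}$. For $z\in D^{-1}\Z^N\cap[-3R,3R]^N$ let
\[
\ell_i(z)=Z_i+|Y_i|^2-2z\cdot Y_i,
\]
and fix an integer $H=O(1)$ with $|\ell_i(z)|\le H-1$. For $\theta\in D^{-2}\Z\cap[-H,H]$ define the weights
\[
w_i=T_k\left(1+\frac{\theta-\ell_i(z)}H\right)^2,
\]
where $T_k$ is the Chebyshev polynomial of degree $k$. We have $w_i\le1$ if $\ell_i\ge\theta$. Since $T_k(1+s)\ge\frac12(1+\sqrt{2s})^k$ for $s\ge0$, we can take $k=O(D\log(nD))$ such that $w_i\ge nD^2$ if $\ell_i\le\theta-D^{-2}$.

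For each $z$ we select the smallest $\theta$ such that $\sum_iw_i\ge nD^2$. Then $\theta\le\min_i\ell_i+2D^{-2}$, and the indices with $\ell_i\ge\theta$ carry at most a fraction $D^{-2}$ of the weight. So the weighted mean of the $\ell_i(z)$ is at most $\min_i\ell_i(z)+O(D^{-2})$. The new point attached to $z$ is the weighted mean of the $(Y_i,Z_i)$, rounded to multiples of $D^{-2}$.

Given $\xi$, let the index $*$ minimize $Z_i+\xi\cdot Y_i$. Put $z_*=Y_*-\xi/2$ and choose $z$ with $|z-z_*|=O(1/D)$. Then
\begin{align*}
\ell_i(z)-\ell_*(z)&=(Z_i+\xi\cdot Y_i)-(Z_*+\xi\cdot Y_*)+|Y_i-Y_*|^2-2(z-z_*)\cdot(Y_i-Y_*)\\
&\ge(Z_i+\xi\cdot Y_i)-(Z_*+\xi\cdot Y_*)-|z-z_*|^2.
\end{align*}
Taking the weighted mean gives the required inequality.

It remains to compute $\sum_i\phi_iw_i$ for all $z$ and $\theta$, where $\phi_i$ is $1$ or $D^2$ times a coordinate of the $i$-th point. Multiplied by $(HD^4)^{2k}$, these sums have the form
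\[
\sum_i\phi_iP_\theta(a_i\cdot j+s_i),\qquad j=Dz\in\Z^N,
\]
with $a_i\in\Z^N$, $s_i\in\Z$ and $P_\theta$ an integer polynomial. They are integers of $O(k\log(nD))$ digits, so they are determined by their residues modulo the primes $\varpi\le Ck\log(nD)$.

For each such prime we form the table $F(a,s)=\sum\{\phi_i:a_i\equiv a,\ s_i\equiv s\}$ on $(\Z/\varpi)^{N+1}$. We exchange its first index for $j^1$ by the transform
\[
F'(j^1,a^2,\dots,a^N,s)=\sum_{a^1}F(a^1,a^2,\dots,a^N,s-a^1j^1),
\]
and we do the same with the other indices. After $O(\varpi^{N+2})$ additions the table contains $\sum\{\phi_i:a_i\cdot j+s_i\equiv s\}$. Summing it against $P_\theta(s)$ gives the residues. The number of primes, the number of values of $\theta$ and the cost of each reconstruction are bounded by fixed powers of $D\log(nD)$, which gives the stated work.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (i)]
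Choose rationals $1<q<p$ and $0<\nu<1$ with $(1+\nu)/q\le(1+\eta)/p$. Set
\[
\tau=\eps^\nu,\quad k=\lceil2/\nu\rceil,\quad M=\eps^{-2},\quad\delta^q=\eps\tau,\quad\Lambda=\delta^{q-2},\quad D=\lceil\delta^{1-q}\rceil+1.
\]
A cloud is a finite set $\mathcal K$ of pairs $(y,v)\in\R^N\times\R$. Its value is $V(\mathcal K)=\min_{\mathcal K}(v+u(y))$. We start from $\{(0,0)\}$, whose value is $u(0)$, and we repeat the two following operations.

\emph{Propagation.} Each $(y,v)$ is replaced by the pairs $(y',e^{\lambda\tau}(v+v'))$. Here $y'$ and $v'$ are the end point and the cost, from $y$, of a control of Lemma \ref{list}, computed within $O(\eps^2)$ by the Euler method. By dynamic programming, the new value is $e^{\lambda\tau}V(\mathcal K)+O(\eps^2)$.

\emph{Pruning.} We treat separately the cubes of a grid of step $1/\Lambda$. In a cube of center $y_0$, let $v_0$ be the smallest $v$. We discard the pairs with $v>v_0+C_1\sqrt N/\Lambda$, which does not change the value. We change coordinates to
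\[
Y=\Lambda(y-y_0),\qquad Z=\Lambda(v-v_0)+C_1|Y|^2,
\]
which are bounded on the remaining pairs. We replace these pairs by the points of Lemma \ref{prune}.

To estimate the effect of this replacement, let $\Psi(Y,Z)=\Lambda(v+u(y))$. Lemma \ref{reg} and the inequality $r^q\le\Lambda r^2+\delta^q$ show that for each $(Y,Z)$ there is $\xi$, $|\xi|\le C_1$, such that for all $(Y',Z')$
\begin{equation}\label{conc}
\Psi(Y',Z')\le\Psi(Y,Z)+Z'-Z+(\xi-2C_1Y)\cdot(Y'-Y)+C_1\Lambda\delta^q.
\end{equation}
Note that $D^{-2}\le\Lambda\delta^q$. Using \eqref{conc} at the old point which minimizes $\Psi$, we see that the minimum of $\Psi$ increases by at most $O(\Lambda\delta^q)$. Using \eqref{conc} at a convex combination of old points and averaging over them, we see that it decreases by at most $O(\Lambda\delta^q)$, as $\Psi$ is uniformly Lipschitz on bounded sets. So pruning changes $V$ by $O(\eps\tau)$.

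After $j$ steps we therefore have $e^{-\lambda j\tau}V(\mathcal K_j)=u(0)+O(\eps)$. We stop as soon as $e^{-\lambda j\tau}\le\eps$, and we return $e^{-\lambda j\tau}\min_{\mathcal K_j}v$. The error is $O(\eps)$, and we remove the constant by starting from a smaller $\eps$.

All the points $y$ stay within $O(\log(1/\eps))$ of the origin, and $O(\log(1/\eps))$ digits suffice for the pairs. Since $\Lambda D=O(1/\delta)$, a pruned cloud has $O(\delta^{-N}\log^N(1/\eps))$ points. The number of steps, the size of the list, $M$ and $D^{C_0}$ are bounded by powers of $1/\eps$ with exponents independent of $N$. As $\delta^{-N}=\eps^{-(1+\nu)N/q}$, the result follows.
\end{proof}

\section{Some hard test cases}

\subsection{A first order problem with two controls}

We prove Theorem \ref{th1} (ii). Let $d=N-2$. In the \emph{partition problem} we are given an integer $B$ and vectors $a_1,\dots,a_n\in\Z^d$ with $\sum_k|a_k|\le B$. We must decide whether $\sum_ks_ka_k=0$ for some signs $s_k=\pm1$.

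We use the following theorem of Abboud, Bringmann, Hermelin and Shabtay \cite{ABHS22}. Under SETH, for every $\eta>0$ there is $\beta>0$ such that Subset Sum, with $n$ positive integers and target $T$, cannot be solved in time $O(T^{1-\eta}2^{\beta n})$.

\begin{lemma}\label{part}
Assume SETH. For every $0<\eta<d$ there is $\Gamma$ such that the partition problem with $n\le\Gamma\log B$ cannot be solved in time $O(B^{d-\eta})$.
\end{lemma}
\begin{proof}
Let $\beta$ correspond to $\eta/d$. Consider an instance of Subset Sum, whose items may be supposed at most $T$. If $T\le2^{\beta n/2}$, dynamic programming solves it in time $O(nT)=O(2^{\beta n})$.

Otherwise $n=O(\log T)$. We write the items in base $B_0=\lfloor T^{1/d}\rfloor+1$, which gives vectors of digits $a_1,\dots,a_n$. A subset has sum $T$ if and only if the sum $v$ of its vectors satisfies $\sum_jv_jB_0^{j-1}=T$. As $0\le v_j<nB_0$, there are at most $n^{d-1}$ such vectors $v$, and we list them by choosing the carries. A given $v$ is the sum of a subset if and only if $a_1,\dots,a_n,\sum_ka_k-2v$ is a positive instance of the partition problem. These instances have a bound $B$ of order $nB_0$, and $n+1\le\Gamma\log B$ for some $\Gamma=\Gamma(\beta,d)$. Solving them in time $O(B^{d-\eta})$ would solve Subset Sum in time $O(n^CT^{1-\eta/d})$, a contradiction.
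\end{proof}

The control will choose one sign in each time slot. The next lemma makes it pay a price which is \emph{linear} in any deviation from this rule. A quadratic price would not give the result when $\lambda<2L$.

\begin{lemma}\label{slot}
Let $Y:[0,\pi]\to\R$ be $1$-Lipschitz and $\alpha:[0,\pi]\to\{-1,1\}$ be measurable. There is a sign $s$ such that
\[
\int_0^\pi1_{\alpha(t)\ne s}\sin^2t\,dt\le44E,\qquad E:=\int_0^\pi\min\left(1,(Y-\alpha\sin t)^2\right)dt.
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the largest distance from a zero of $Y$ to $\{0,\pi\}$, with $\tau=0$ if there is no zero. At a zero $t_0$ realizing this distance, $\sin t_0\ge\tau/2$. For $|t-t_0|\le\tau/8$ we get $|Y-\alpha\sin t|\ge\sin t-|Y|\ge\tau/4$, so $E\ge\tau^3/64$.

On $(\tau,\pi-\tau)$ the function $Y$ has a constant sign $s$, and $|Y-\alpha\sin t|\ge\sin t$ wherever $\alpha\ne s$. The integral is therefore at most $E+2\tau^3/3\le44E$.
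\end{proof}

We fix a rational $0<\mu<L$ and integers $m,\Gamma\ge1$. Constants may depend on them, but not on the instance. Adding zero vectors, we suppose that $n=\lceil\Gamma\log B\rceil$. We put $t_k=k\pi/m$ and $a_k=0$ for $k>n$. Let
\[
\psi_0(t)=\left(\frac{\sin t}t\right)^3e^{-t^2},\qquad\psi=\psi_0(2-\psi_0),\qquad G(t)=-\frac1B\sum_{j=0}^{n-1}\Big(\sum_{k>j}a_k\Big)\psi(mt-j\pi).
\]
The function $\psi$ is entire. In each horizontal strip, $\psi$ and each of its derivatives are $O(e^{-(\mathrm{Re}\,t)^2/2})$. It equals $1$ at $0$ and vanishes at the other points of $\pi\Z$. Moreover $\psi'=2\psi_0'(1-\psi_0)$ has a zero of order at least two at every point of $\pi\Z$. Summing over $j$, we get
\begin{align}
&G(t_k)-G(t_{k-1})=a_k/B\quad(k\ge1),\qquad G(t_n)=0,\label{G1}\\
&|G(t)|+|G'(t)|\le C\exp\left(-\tfrac12(\mathrm{Re}\,t-t_n)_+^2\right)\quad\mbox{for }|\mathrm{Im}\,t|\le1,\label{G2}\\
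&|G'(t)|\le C\sin^2(mt)\quad\mbox{for }t\in\R.\label{G3}
\end{align}
Let $t_*=2t_n+R$, where $R=0$ if $\lambda\ge2\mu$ and $R=\mu^{-1}\log B$ otherwise. For $x=(t,y,z)\in\R\times\R\times\R^d$ the coefficients are
\begin{align*}
b^\alpha(x)&=\Big(1,\ \ \alpha\kappa m\cos(mt),\ \ \big(\mu\sin z_i+\alpha\kappa e^{\mu(t-t_n)}G_i'(t)(1+\cos z_i)\big)_{i\le d}\Big),\\
f^\alpha(x)&=\kappa\Big(1-e^{-(y-\alpha\kappa\sin(mt))^2}+e^{-(t-t_*)^2}\sum_{i=1}^d\sin^2\frac{z_i}2\Big).
\end{align*}
By \eqref{G2}, $e^{\mu(t-t_n)}G'(t)$ is bounded on the strip, so that $[b^\alpha]_1\le\mu+C\kappa$. We can therefore fix a small rational $\kappa>0$, independent of the instance, for which \ref{A3} holds. The coefficients can be evaluated in a time polynomial in $\log B$ and in the number of digits.

\begin{proposition}\label{gap1}
Let $B$ be large. If the instance is positive, then $0\le u(0)\le Ce^{-t_n^2/8}$. If it is negative, then $u(0)\ge c\,e^{-2\lambda t_n}B^{-\min(2,\lambda/\mu)}$.
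\end{proposition}
\begin{proof}
On a trajectory starting from $0$, the first coordinate is the time. The $z_i$ stay in $(-\pi,\pi)$, because $\pm\pi$ are equilibria. The variables $\xi_i=\tan(z_i/2)$ satisfy $\dot\xi_i=\dot z_i/(1+\cos z_i)$, that is $\dot\xi=\mu\xi+\alpha\kappa e^{\mu(t-t_n)}G'$. Hence
\begin{equation}\label{xi}
\xi(t)=\kappa e^{\mu(t-t_n)}\int_0^t\alpha G',\qquad\frac12\min(1,|\xi|^2)\le\sum_i\sin^2\frac{z_i}2\le\min(d,|\xi|^2).
\end{equation}

Suppose that $\sum_ks_ka_k=0$. We take $\alpha=s_k$ on $(t_{k-1},t_k)$ for $k\le n$, and $\alpha=1$ afterwards. Then $y=\alpha\kappa\sin(mt)$ at all times, so only the last term of $f^\alpha$ remains. Its integral over $t\le3t_n/2$ is $O(e^{-t_n^2/4})$. For $t\ge3t_n/2$, \eqref{G1} gives $\int_0^t\alpha G'=G(t)$, and \eqref{G2} gives $|\xi(t)|\le Ce^{-t_n^2/16}$. This proves the first bound.

Suppose now that the instance is negative. Take any control and let
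\[
E=\int_0^{2t_n}\left(1-e^{-(y-\alpha\kappa\sin(mt))^2}\right)dt.
\]
For $1\le k\le2n$ we apply Lemma \ref{slot} to $Y(t)=(-1)^{k-1}y(t_{k-1}+t/m)/\kappa$ and to $\alpha(t_{k-1}+t/m)$. This gives signs $s_k$. By \eqref{G1}, \eqref{G2} and \eqref{G3},
\[
\Big|\int_0^t\alpha G'-\frac1B\sum_{k\le n}s_ka_k\Big|\le CE+Ce^{-t_n^2/2}\quad\mbox{for }t\ge2t_n.
\]
If $CE\ge1/(4B)$, the cost of the control is at least $ce^{-2\lambda t_n}/B$. This is enough because $\lambda>\mu$.

Otherwise we use that $\sum_ks_ka_k$ is a non zero integer vector and that $t_n\ge c\log B$. We get $|\int_0^t\alpha G'|\ge1/(2B)$ for $t\ge2t_n$. By \eqref{xi}, the cost on $[t_*,t_*+1]$ is then at least
\[
c\,e^{-2\lambda t_n}e^{-\lambda R}\min(1,e^{2\mu R}B^{-2})=c\,e^{-2\lambda t_n}B^{-\min(2,\lambda/\mu)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th1} (ii)]
Suppose that a scheme has work $O(\eps^{-\gamma})$ with $0<\gamma<d/p$. Choose a rational $p'>p$ and $\eta>0$ with $\gamma p'<d-\eta$, and let $\Gamma$ be given by Lemma \ref{part}. Then choose $\mu$ close to $L$ and $m$ large, so that
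\[
\min(2,\lambda/\mu)+2\pi\lambda\Gamma/m<p'.
\]
Let $\eps$ be a power of $2$ of order $B^{-p'}$. For large $B$, Proposition \ref{gap1} gives $u(0)\le\eps$ for positive instances and $u(0)\ge4\eps$ for negative ones. The scheme thus solves the partition problem in time $O(B^{\gamma p'}\log^CB)$, which contradicts Lemma \ref{part}.
\end{proof}

\subsection{A degenerate second order problem}

We prove Theorem \ref{th2}. By the time hierarchy theorem \cite{HS65}, some language is decidable in time $2^{O(|w|)}$ but not in time $O(2^{|w|})$, where $|w|$ is the length of the input word. Taking its disjoint union with a padded EXPTIME-complete language, we get a language $\mathcal L$ which has these two properties and is EXPTIME-complete. We first turn $\mathcal L$ into a game with counters.

\begin{definition}
A {\bf program} is a finite directed graph, with an initial vertex $q_0$ and a final vertex $q_*$, acting on three counters with values in $\Z$. An edge either adds a fixed vector to the counters, or is a test. A test changes nothing and can be followed only if a given counter is zero. Some vertices $q$ are {\bf tosses}: they have two outgoing edges, which do nothing and lead to $q^+$ and $q^-$. At the other vertices a player, who sees everything, chooses the edge. The player wins on reaching $q_*$.
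\end{definition}

The next lemma collects known constructions. Part (a) is a form of a theorem of Fortnow and Lund \cite{FL93} and uses the sum-check protocol \cite{LFKN92}. Part (b) is due to Chandra, Kozen and Stockmeyer \cite{CKS81}, and the counters to Minsky \cite{Min67}. We include a proof since the sizes matter.

\begin{lemma}\label{prog}
There are two programs, with initial counters $r(w)\in\N^3$ of $O(|w|)$ digits computable in polynomial time, having respectively the following properties.
\begin{itemize}
\item[(a)] Tosses are decided by a fair coin. If $w\in\mathcal L$, the player can surely win within $2^{O(|w|^2)}$ moves. Otherwise every strategy wins with probability at most $1/4$.
\item[(b)] Tosses are decided by an opponent. If $w\in\mathcal L$, the player can force a win within $2^{O(|w|)}$ moves. Otherwise the opponent can prevent it for ever.
\end{itemize}
\end{lemma}
\begin{proof}
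Take $n=C(|w|+1)$, and let a Turing machine decide $w$ in $2^n$ steps on a circular tape indexed by $\{0,1\}^n$. We code the content of cell $j$ at time $t$, with the state of the head if it is there, by a bounded integer $V_t(j)$. There is a fixed rule $\Phi$ such that
\[
V_{t+1}(j)=\Phi(V_t(j-1),V_t(j),V_t(j+1)).
\]
We can arrange that $w\in\mathcal L$ if and only if $V_{2^n}(0)$ has a given value. We describe a checking machine which starts from this claim, and reduces a claim at time $t+1$ to a claim at time $t$. It checks the claim at time $0$ directly.

For (b), the player names three values, the machine checks them against $\Phi$, and the opponent selects one of them. If the claim was false, one of the three values is false. This machine uses space $O(n)$ and time $2^{O(n)}$.

For (a), we work in a prime field $\mathbf F$ of size between $2^{3n}$ and $2^{3n+1}$, and we draw random elements from $\{0,\dots,2^{3n}-1\}$. By interpolation, $\Phi$ is a polynomial of bounded degree. Let $\tilde V_t$ be the multilinear extension of $V_t$ to $\mathbf F^n$. Let $\tilde U$ be the multilinear extension of the indicator of $(i,j,k)=(z-1,z,z+1)$. A claim now gives the value of
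\[
\tilde V_{t+1}(z)=\sum_{i,j,k\in\{0,1\}^n}\tilde U(z,i,j,k)\,\Phi(\tilde V_t(i),\tilde V_t(j),\tilde V_t(k))
\]
at some $z\in\mathbf F^n$. The $3n$ summations are removed one at a time. The player names the remaining sum as a polynomial of bounded degree in the current variable. The machine checks that its values at $0$ and $1$ add up to the claim. It then gives a random value to this variable, and the value of the polynomial there is the new claim.

When no summation is left, the player names the three values of $\tilde V_t$ and the machine checks the formula. These three claims are merged one coordinate at a time. The player names the three restrictions of $\tilde V_t$ to this coordinate, which are affine and must agree with the claims, and the machine gives the coordinate a common random value. At the end the three points coincide, and the three values must agree.

Two distinct polynomials of bounded degree agree at $O(1)$ points. So each of the $4n2^n$ rounds turns a false set of claims into a true one with probability $O(2^{-3n})$. The total is at most $1/4$ if $C$ is large. True claims can always be kept true. The machine stores $O(n)$ field elements, and it computes $\tilde U$ and $\tilde V_0$ by direct summation. It uses space $O(n^2)$ and time $2^{O(n)}$.

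Finally we simulate a checking machine which uses space $s$ on one tape by a program. The two halves of the tape are two counters, written in a fixed base $g$. To push a digit on a counter $r$, the program loops on $(r,r')\to(r-1,r'+g)$, where $r'$ is the third counter, leaves the loop by the test $r=0$, and adds the digit to $r'$. To pop a digit, the player guesses it, and the program subtracts it, loops on $(r,r')\to(r-g,r'+1)$ and leaves by the same test. In both cases a second loop moves $r'$ back to $r$. After a wrong guess or one turn too many, the test never succeeds and the player cannot win. One step of the machine takes $2^{O(s)}$ moves.
\end{proof}

We now attach an equation to a program. By subdividing edges, we suppose that no edge joins a vertex to itself, and that two vertices are joined by at most one edge, whatever its direction. We add a real register $r_0$ to the counters $r_1,r_2,r_3$. We replace the two edges leaving each toss $q$ by a \emph{gadget}, made of three new vertices $\hat q$, $\hat q^+$, $\hat q^-$ and of the following edges:
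\begin{itemize}
\item a \emph{noisy} edge $q\to\hat q$ and two edges $\hat q\to\hat q^\pm$, all with zero increment;
\item a loop at $\hat q^\pm$ with increment $\mp1$ on $r_0$;
\item an edge $\hat q^\pm\to q^\pm$ which tests $r_0=0$.
\end{itemize}
We also add a loop $e_*$ with zero increment at $q_*$.

Let $Q$ be the set of vertices and $\mathcal A$ the set of edges. The state is $(x,r)\in\R^Q\times\R^4$, and $(\mathbf e_v)$ is the basis of $\R^Q$. For an edge $e$ from $q$ to $q'$ with increment $\Delta_e\in\Z^4$, the \emph{watched} coordinates are the $x_v$ with $v\notin\{q,q'\}$, together with the register tested by $e$ if there is one. We set
\[
b^e=(\mathbf e_{q'}-\mathbf e_q,\Delta_e),\qquad f^e(x,r)=\sum_{y\ \mathrm{watched\ by}\ e}\sin^2y\ +\ 1_{e\ne e_*}\sin^{20}\Big(\sum_{v\in Q}x_v\Big).
\]
The vector $\sigma^e$ is the unit vector of the $r_0$ axis if $e$ is noisy, and is $0$ otherwise.

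The word $w$ enters only through the starting point
\[
X^{w,\delta}=\delta\,(\mathbf e_{q_0},0,r(w)),
\]
where $\delta$ is small and $\delta|r(w)|\le1/4$. Along every trajectory $\sum_vx_v=\delta$. We put $\rho=\delta^4$. Constants below do not depend on $w$ or $\delta$.

Consider a path on $[0,1]$ starting from $X^{w,\delta}$ which, at almost every time, either rests or uses an edge $e$ and moves with velocity $b^e$. In addition $r_0$ receives a continuous perturbation $M$, which is constant on every interval where no noisy edge is used. We call the path \emph{admissible} if an edge is used only when all its watched coordinates are at most $\rho$ in modulus.

\begin{lemma}\label{decode}
Let $\delta$ be small. An admissible path determines successive hitting times $0=\tau_0<\tau_1<\dots$ and vertices $q_0,q_1,\dots$ with the following properties.
\begin{itemize}
\item[(i)] Each $q_j\to q_{j+1}$ is an edge, and $\tau_{j+1}-\tau_j\ge\delta/2$. If each completed gadget is read as a toss, this sequence is a legal play of the program.
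\item[(ii)] The loop $e_*$ is not used before this play reaches $q_*$.
\item[(iii)] If $q_j$ is a toss $q$ and $q_{j+3}=q^\pm$, then noisy edges are used for a time $\delta+O(\rho)$ in $[\tau_j,\tau_{j+2}]$, and $\pm(M_{\tau_{j+2}}-M_{\tau_j})\ge-2\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that $|x_v(\tau_j)|\le\rho$ for all $v\ne q_j$, which is true for $j=0$. Then $x_{q_j}(\tau_j)=\delta+O(\rho)$. Let $\tau_{j+1}$ be the first later time at which $x_{q_j}=\rho$. If there is none, the sequence stops. Until $\tau_{j+1}$, only edges incident to $q_j$ can be used, which gives (ii).

While $|x_v|>\rho$ for some $v\ne q_j$, only the edge joining $v$ and $q_j$ can be used, so the other coordinates of $x$ are frozen. Hence at each time of $[\tau_j,\tau_{j+1}]$, at most one $v\ne q_j$ has $|x_v|>\rho$. Since $\sum_vx_v=\delta$, there is exactly one at time $\tau_{j+1}$. We call it $q_{j+1}$, and the induction continues.

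On $[\tau_j,\tau_{j+1}]$ a coordinate $x_v$, $v\ne q_j$, is moved by at most one edge, at unit speed and in a fixed direction. So $e_j=(q_j\to q_{j+1})$ is an edge, and it has been used for a time $\delta+O(\rho)$. Every other edge which is not a loop has been used for at most $2\rho$. In particular there are at most $2/\delta$ steps.

Let $n^j\in\Z^3$ be the counters obtained from $r(w)$ by following $e_0,\dots,e_{j-1}$. Then
\[
r_i(\tau_j)=\delta n_i^j+O(j\rho)=\delta n_i^j+O(\delta^3),\qquad i=1,2,3.
\]
The edge $e_j$ is used at times arbitrarily close to $\tau_{j+1}$. So if it tests $r_i$, then $|r_i(\tau_{j+1})|\le\rho$. For $i\ge1$ this forces $n_i^j=n_i^{j+1}=0$, and (i) follows.

The register $r_0$ does not move between two gadgets. It starts from $0$ and is tested at the exit of each gadget. So $|r_0(\tau_j)|\le\rho$ if $q_j$ is a toss. On $[\tau_j,\tau_{j+2}]$ it moves only through $M$, and the noisy edge is used for a time $\delta+O(\rho)$. On $[\tau_{j+2},\tau_{j+3}]$ the function $\pm r_0$ is non increasing, and its final value is at least $-\rho$. This gives (iii).
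\end{proof}

\begin{proposition}\label{gap2}
Consider the program of Lemma \ref{prog} (a), let $S$ be its bound on the number of moves, and let $\delta$ be small. If $w\in\mathcal L$, then $0\le u(X^{w,\delta})\le4S\sqrt\delta\,\delta^{20}$. If $w\notin\mathcal L$, then $u(X^{w,\delta})\ge c\,\delta^{20}$.
\end{proposition}
\begin{proof}
Let $w\in\mathcal L$. The controller follows the winning strategy and uses each edge for a time $\delta$. After a noisy edge, it moves to $\hat q^\pm$ according to the sign of $r_0$, and uses the loop until $r_0=0$. At $q_*$ it uses $e_*$ for ever. The watched coordinates are always zero. So the running cost is $\sin^{20}\delta$ before $q_*$ is reached and $0$ afterwards. Each move lasts on average at most $3\delta+\sqrt\delta$, which gives the first bound.

Let $w\notin\mathcal L$, and let $X$ be the trajectory of any control. Fix $t_0\le1/16$ with $t_0\max_e|b^e|\le1/4$. We call a time \emph{bad} if some coordinate of $X$ watched by the edge in use exceeds $\rho/2$ in modulus. Let $\zeta$ be the minimum of $t_0$ and of the first time at which one of the following events occurs:
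\begin{itemize}
\item[(E1)] the measure of the set of bad times reaches $\rho^3$;
\item[(E2)] $|\int_0^t1_{\rm bad}\,\sigma\,dW|$ reaches $\rho/4$;
\item[(E3)] $|\int_0^t\sigma\,dW|$ reaches $1/2$.
\end{itemize}
By Doob's inequality, (E2) or (E3) occurs at $\zeta$ with probability at most $16\rho+1/4$.

Let $\tilde X$ be the path which has the increments of $X$ at the good times before $\zeta$, and rests at all other times. Up to $\zeta$ we have $|X-\tilde X|\le C\rho^3+\rho/4\le\rho/2$. So $\tilde X$ is almost surely admissible, $M$ being its martingale part, and the $\tau_j$ are stopping times.

Suppose that $\tilde X$ enters a toss at time $\tau_j$. By the theorem of Dambis, Dubins and Schwarz, $M-M_{\tau_j}$ is a Brownian motion $\beta$, independent of the past of $\tau_j$, evaluated at the time spent on noisy edges since $\tau_j$. By Lemma \ref{decode} (iii), an exit towards $q^\pm$ requires
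\[
\max_{|a-\delta|\le C\rho}\pm\beta(a)\ge-2\rho.
\]
The variable $\beta(\delta-C\rho)$ is symmetric, with density $O(\delta^{-1/2})$. The oscillation of $\beta$ on the interval is independent of it and has mean $O(\sqrt\rho)$. So each exit has conditional probability at most $\frac12+C\delta^{3/2}$.

Let $P_l$ be the best winning probability of the player, with a fair coin, in the position reached by the play of $\tilde X$ after $l$ moves. We keep $P_l=1$ once $q_*$ is reached, and otherwise we put $P_l=0$ if the $l$-th move is never completed. A move of the player does not increase $P_l$. At a toss, $P_l$ is the mean of the values of the two outcomes. Hence $\E P_{l+1}\le\E P_l+C\delta^{3/2}$. There are at most $2/\delta$ moves, so the play reaches $q_*$ with probability at most $1/4+C\sqrt\delta$.

With probability at least $1/3$, we are therefore in one of two cases. In the first, (E1) occurs at $\zeta$. All coordinates of $X$ are at most $1$ in modulus up to $\zeta$, so the running cost is at least $c\rho^2$ at bad times. The total cost is then at least $c\rho^5=c\delta^{20}$. In the second case, $\zeta=t_0$ and the play does not reach $q_*$. By Lemma \ref{decode} (ii), $e_*$ is used in $[0,t_0]$ only at bad times. The total cost is then at least $e^{-\lambda t_0}(t_0-\rho^3)\sin^{20}\delta$. This proves the second bound.
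\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
Take $\delta=2^{-l}$ with $l=C(|w|+1)^2$ and $C$ a large integer, so that $\delta\le S^{-4}$. Take $\eps=\delta^{21}$. By Proposition \ref{gap2}, one evaluation of $u$ at $X^{w,\delta}$ decides whether $w\in\mathcal L$. This is a polynomial time reduction with $\log(1/\eps)=O(|w|^2)$. A work $O(\exp(c\sqrt{\log(1/\eps)}))$ with $c$ small would thus decide $\mathcal L$ in time $O(2^{|w|})$, which is impossible.

Conversely, the equation is periodic. The Semi Lagrangian scheme with linear interpolation has an error $O(h^{1/4}+\Delta x/h)$, see \cite{BJ02,War19}, and its fixed point iteration contracts by a factor $1-\lambda h$. It evaluates $u$ with a work polynomial in $1/\eps$.
\end{proof}

\begin{remark}
The square root comes only from the space $O(n^2)$ in Lemma \ref{prog} (a). A checking machine with space $O(n)$ would give a power of $1/\eps$. The protocols of \cite{GKR15} have a verifier of this size, but we have not been able to adapt them to our setting, where the player sees the whole memory at every step.
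\end{remark}

\subsection{A non convex problem}

\begin{proof}[Proof of Theorem \ref{th3}]
We apply the same construction to the program of Lemma \ref{prog} (b), with $r_0$ as first coordinate. We put $\chi^e=1$ on noisy edges and $\chi^e=0$ on the others. The noise $dW_t$ is replaced by $\omega_t\,dt$, where $\omega_t=\pm1$ is chosen by an opponent who maximizes the cost. The Isaacs equation of this game is \eqref{isaacs}. The best $\omega$ in the Hamiltonian does not depend on $e$, so the Isaacs condition holds. Hence $u$ is both the lower and the upper value for non anticipating strategies \cite[Chapter VIII]{BCD97}.

If $w\in\mathcal L$, the controller plays as in Proposition \ref{gap2}. Each move lasts at most $4\delta$, so $0\le u(X^{w,\delta})\le4S\delta^{21}$, where now $S=2^{O(|w|)}$.

If $w\notin\mathcal L$, we define $\zeta$ and $\tilde X$ as before. The events (E2) and (E3) cannot occur at $\zeta$. The opponent starts with $\omega=1$. Each time the play of $\tilde X$ enters a toss, it sets $\omega$ to the sign given by its strategy in Lemma \ref{prog} (b), and it keeps this sign until the next toss. This defines a non anticipating strategy, by induction on the times $\tau_j$.

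In a completed gadget we have $M_{\tau_{j+2}}-M_{\tau_j}=\omega\,(\delta+O(\rho))$. By Lemma \ref{decode} (iii), the exit is the one chosen by the opponent. So the play never reaches $q_*$, and every control falls in one of the two final cases of the proof of Proposition \ref{gap2}. Therefore $u(X^{w,\delta})\ge c\delta^{20}$.

We now take $\delta=2^{-C(|w|+1)}$ with $C$ a large integer, and $\eps=\delta^{21}$. One evaluation of $u$ decides whether $w\in\mathcal L$, and $\log(1/\eps)=O(|w|)$. A work $O(\eps^{-c})$ with $c$ small would decide $\mathcal L$ in time $O(2^{|w|})$, which is impossible.
\end{proof}

\end{document}
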